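# Gradient Descent for Shallow ReLU Networks Can Overfit on NTK-Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the neural tangent kernel (NTK) separates a distribution with margin $\gamma$. Gradient descent on a shallow ReLU network then attains risk $\widetilde O(1/(n\gamma^2))$ from $n$ examples, provided it is stopped when $\eta t\asymp n$, where $\eta$ is the step size and $t$ is the number of steps. Linear predictors keep a classification error of this order however long they are trained. We show that ReLU networks need not.

We consider the logistic loss, fixed output weights, a fixed margin and width $m\gtrsim\log^2 n$. The test error stays $\widetilde O(1/n)$ for $n\le\eta t\le e^{c\sqrt m}$. We construct a noise-free distribution in $\mathbb R^d$ with NTK margin $1/300$ on which, if also $m\gtrsim\log d$, every iterate with $\eta t\ge e^{C\sqrt m}$ fits the sample but has test error $\Omega(\min\{1,d/n\})$. For $d\gg n$, the error is at least $1/2-o(1)$. Under the additional condition $m\gtrsim\min\{n,d\}^2\log^2m$, we prove a matching bound $\widetilde O(d/n)$ for all $\eta t\ge n$. This bound rests on a margin preservation theorem for the exact ReLU with a constant step size. At such widths, the same collapse occurs for networks with hidden biases on two concentric spheres with a small ratio of radii.

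**Keywords:** Shallow neural networks, Gradient descent, Overfitting, Lower bounds, Implicit bias

## 1 Introduction

On separable data the logistic loss has no minimizer, so gradient descent keeps moving after it has fitted the sample. For linear predictors this is harmless. Shamir (2021) showed that the classification error reaches the nearly optimal level $\widetilde O(1/(n\gamma^2))$ and stays there.

A parallel theory exists for shallow ReLU networks on data that the NTK separates with margin $\gamma$. Ji and Telgarsky (2020) showed that polylogarithmic width suffices for a small test error. Lei, Wang, Ying and Zhou (2026) improved the risk bound to $\widetilde O(1/(n\gamma^2))$, which matches the linear rate. Their theorem fixes the horizon at $\eta T\asymp n$ and requires a width of order $\gamma^{-8}\log^8T$. It therefore does not describe a given network that continues to be trained.

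One might expect further training to be harmless here too. There is no label noise to fit, and leaving the kernel regime is often beneficial (Wei et al., 2019). This leads to two questions.

*For how long does a network of width $m$ keep the rate $\widetilde O(1/(n\gamma^2))$? How large can its test error become afterwards?*

We answer both for a fixed margin $\gamma\le1/300$, the second for sufficiently wide networks. Our contributions are the following.

1. We construct a distribution with constant NTK margin on which gradient descent first generalizes and then overfits permanently. For every width $m\gtrsim\log^2n+\log d$, all iterates with $\eta t\ge e^{C\sqrt m}$ have zero training error and test error $\Omega(\min\{1,d/n\})$. For $m\asymp\log^2n$ and constant $\eta$, this takes polynomially many steps.

2. We show that $\sqrt m$ is the correct exponent. On every distribution with NTK margin $\gamma$, if $m\gtrsim\gamma^{-8}\log^2n$, each iterate with $n\le\eta t\le e^{c\gamma^4\sqrt m}$ has test error $\widetilde O(1/(n\gamma^2))$.

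3. We show that $d/n$ is the correct late rate when, in addition, $m\gtrsim\gamma^{-24}\min\{n,d\}^2\log^2m$. The test error is then $\widetilde O(d/(n\gamma^8))$ for all $\eta t\ge n$. The main step is to prove that constant-step gradient descent nearly preserves the normalized margin, although the loss is not smooth. The same result yields overfitting on two concentric spheres, for wide networks with hidden biases.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 proves them, and Section 6 lists what remains open.

## 2 Related Work

### 2.1 Optimization

Convergence under an NTK margin was studied by Nitanda et al. (2019), Ji and Telgarsky (2020) and Lei et al. (2026). Munteanu et al. (2022) reduced the required width by rescaling the initialization. These analyses keep the network close to its linearization.

For the late phase, Lyu and Li (2020) proved that a smoothed normalized margin of a homogeneous network is nondecreasing. Their theorem covers gradient flow for ReLU networks, but its version for gradient descent assumes smoothness. Chatterji et al. (2021) likewise smooth the activation. For the exact ReLU, Kou et al. (2023) treated nearly orthogonal data. Schechtman and Schreuder (2025) characterized the limit points of subgradient descent, assuming that the normalized margin stays positive. Our Theorem 3 derives this positivity from a condition on a single iterate.

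### 2.2 Generalization

Shamir (2021) and Schliserman and Koren (2022) studied long training of linear predictors on separable data. Taheri and Thrampoulidis (2024) obtained fast rates for networks with smooth activations. Daniely and Granot (2024) and Lei and Xie (2026) bounded the complexity of shallow networks in terms of their distance from initialization.

The closest earlier results concern the passage from the kernel regime to the rich regime. For diagonal linear networks, Moroshko et al. (2020) showed that this passage can require an exponentially small training loss. Lyu et al. (2024) showed that it can harm generalization, an effect they call misgrokking. Their example is a diagonal linear network with large initialization and weight decay. Petrini et al. (2022) argued that feature learning can be inferior to lazy training for smooth targets on the sphere.

The idea that the late implicit bias can be worse than the early one is due to these works. We establish it for unregularized gradient descent on ReLU networks of finite width, and we determine when it happens and how much it costs. Remark 10 discusses a bound for all late times stated by Telgarsky (2022).

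## 3 Shallow ReLU Networks

We use the model of Lei et al. (2026). The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathbb R^d\times\{\pm1\}$. With $\sigma(a)=\max\{a,0\}$, the network is
$$\Phi(W;x)=\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad a_j\in\{\pm1/\sqrt m\},\qquad W=(w_1,\dots,w_m)\in\mathbb R^{md}.$$
Only $W$ is trained. The width is even and the initialization $W_1$ is symmetric. For $j\le m/2$, the vectors $w_{1,j}\sim N(0,I_d)$ are independent of each other and of $S$, and we set $w_{1,j+m/2}=w_{1,j}$ and $a_{j+m/2}=-a_j$. Hence $\Phi(W_1;\cdot)=0$.

Let $\ell(a)=\log(1+e^{-a})$, $g(a)=-\ell'(a)=1/(1+e^a)$ and $M_i(W)=y_i\Phi(W;x_i)$. The empirical risk, the population risk and the test error are
$$F_S(W)=\frac1n\sum_{i=1}^n\ell(M_i(W)),\qquad F(W)=\mathbb E\,\ell(y\Phi(W;x)),\qquad \mathrm{Err}(W)=\Pr\{y\Phi(W;x)\le0\}.$$
The $j$-th block of $\nabla\Phi(W;x)$ is defined as $a_jx\,\mathbb I_{[w_j^\top x\ge0]}$.

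**Definition 1 (Gradient descent)** *For a step size $0<\eta\le16/5$ and $t\ge1$, set*
$$W_{t+1}=W_t-\eta\nabla F_S(W_t)=W_t+\frac\eta n\sum_{i=1}^n g(M_i(W_t))\,y_i\nabla\Phi(W_t;x_i).$$

**Assumption 1** *Almost surely, $\|x\|\le1$.*

**Assumption 2 (NTK margin)** *There is a map $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(\cdot)\|\le1$ such that, almost surely,*
$$y\,\mathbb E_{w\sim N(0,I_d)}\big[\bar v(w)^\top x\,\mathbb I_{[w^\top x\ge0]}\big]\ge\gamma>0 .$$

Assumption 2 is that of Ji and Telgarsky (2020). It is the population form of the separability condition in Lei et al. (2026).

Norms are Euclidean unless indicated otherwise. Throughout, $n\ge3$, $\delta\in(0,1/2)$ and $d_*=\min\{n,d\}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants, and $\lesssim$ hides a universal constant. The notation $\widetilde O$ hides powers of $\log n$, $\log m$ and $\log(1/\delta)$, but no dependence on $t$ or $d$.

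## 4 Main Results

### 4.1 Optimization Analysis

Define
$$\Lambda=\gamma^4\sqrt m/4000 .$$
We use two conditions on the width, neither of which involves the number of steps:
$$m\ge C\gamma^{-8}\log^2(n/\delta),\tag{4.1}$$
$$m\ge C\gamma^{-24}d_*^2\log^2m.\tag{4.2}$$

The first theorem covers the kernel phase. Its proof adapts the argument of Ji and Telgarsky (2020) and adds a descent inequality, so that the bound holds for each iterate.

**Theorem 2 (Kernel phase)** *Let Assumptions 1, 2 and Eq. (4.1) hold. With probability at least $1-\delta$, every $t$ with $3\le\eta t\le e^\Lambda$ satisfies*
$$F_S(W_t)\lesssim\frac{\log^2(\eta t)}{\gamma^2\eta t}\qquad\text{and}\qquad\|W_t-W_1\|\lesssim\frac{\log(\eta t)}\gamma .$$

After this phase we can no longer control how many activations change. We follow instead the soft margin
$$\mu(W)=-\log\sum_{i=1}^ne^{-M_i(W)}\le\min_iM_i(W).$$
Write $\varepsilon(z)=\sqrt{\log(mz)/z}$. The next theorem is deterministic.

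**Theorem 3 (Margin preservation)** *Run gradient descent from any starting point on any sample with $\|x_i\|\le1$. Suppose that at some step $t_0$,*
$$\mu_0:=\mu(W_{t_0})\ge C\qquad\text{and}\qquad\theta_0:=\frac{\mu_0}{\|W_{t_0}\|}\ge1000\,\varepsilon(\mu_0).$$
*Then for all $t\ge t_0$,*
$$\frac{\mu(W_t)}{\|W_t\|}\ge\frac{\theta_0}2,\qquad\mu(W_t)\ge\mu_0-1,\qquad\mu(W_t)\,e^{\mu(W_t)}\ge\frac{\theta_0^2\,\eta(t-t_0)}{60n}.$$

**Remark 4 (Idea)** For gradient flow, Lyu and Li (2020) use homogeneity to show that the margin grows at least in proportion to the norm. For gradient descent, a step that crosses a kink of the ReLU causes an error of first order in the step length. A neuron can oscillate across a kink indefinitely, so summing these errors is useless.

We therefore compare each iterate with the start of a window of many steps. Preactivations much larger than the radius of the window keep their sign, and much smaller ones contribute little. Since each step has length at most $\eta e^{-\mu}$, about $\mu/\log(m\mu)$ well-separated radii are available. For one of them, few preactivations are of intermediate size.

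Theorem 2 supplies the starting condition of Theorem 3, which gives convergence at a fixed width.

**Theorem 5 (Late phase)** *Let Assumptions 1, 2 and Eqs. (4.1), (4.2) hold. With probability at least $1-\delta$, every $t$ with $\eta t\ge e^\Lambda$ satisfies*
$$\mu(W_t)\ge\tfrac13\log(\eta t),\qquad\|W_t-W_1\|\lesssim\frac{\sqrt{d_*}}{\gamma^4}\,\mu(W_t),\qquad\|W_t\|\lesssim\frac{\sqrt d}{\gamma^4}\,\mu(W_t).$$

### 4.2 Generalization Analysis

**Theorem 6 (Upper bounds)** *Let Assumptions 1, 2 and Eq. (4.1) hold. With probability at least $1-\delta$:*

*(a) $\mathrm{Err}(W_t)=\widetilde O\big(1/(n\gamma^2)\big)$ for all $t$ with $n\le\eta t\le e^\Lambda$.*

*(b) If Eq. (4.2) also holds, then $\mathrm{Err}(W_t)=\widetilde O\big(d/(n\gamma^8)\big)$ for all $t$ with $\eta t\ge n$.*

We next show that, for a fixed margin, neither the exponent $\sqrt m$ in (a) nor the factor $d$ in (b) can be improved.

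### 4.3 Overfitting under NTK Separability

Let $K=d-1$, and let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^d$. Both of our examples use the separator $\bar v(w)=e_0/6$ if $w^\top e_0\ge0$, and $\bar v(w)=-e_0$ otherwise. If $x$ makes an angle $\vartheta$ with $e_0$, then $\Pr\{w^\top e_0<0\le w^\top x\}=\vartheta/(2\pi)$. Therefore
$$\mathbb E_w\big[\bar v(w)^\top x\,\mathbb I_{[w^\top x\ge0]}\big]=\frac{e_0^\top x}{12}\Big(1-\frac{7\vartheta}\pi\Big).\tag{4.3}$$

**Example 1** Let $\alpha=1/50$, $\beta=\sqrt{1-\alpha^2}$ and $\kappa=\min\{1/2,K/(4n)\}$. The point $z_0=e_0$ has label $+1$ and probability $1-\kappa$. Each of the points
$$z_k=\alpha e_0+\beta e_k,\qquad k=1,\dots,K,$$
has label $-1$ and probability $\kappa/K$. All inputs have unit norm. The right-hand side of Eq. (4.3) equals $1/12$ at $z_0$. At $z_k$ we have $\vartheta\ge3\pi/7$, so it is at most $-\alpha/6$. Thus Assumption 2 holds with $\gamma=1/300$ in every dimension.

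**Theorem 7 (Overfitting)** *Consider Example 1 with $\min\{n,K\}\ge C\log(1/\delta)$ and $m\ge C(\log^2n+\log(d/\delta))$. With probability at least $1-\delta$, every $t$ with $\eta t\ge e^{C\sqrt m}$ satisfies*
$$\min_iM_i(W_t)\ge\frac{\log(\eta t)}{21},\qquad\mathrm{Err}(W_t)\ge\kappa\max\Big\{\frac12,\,1-\frac nK\Big\},\qquad F(W_t)\gtrsim\kappa\log(\eta t).$$

For instance, fix $\delta$ and take $K=n^2$, $\eta=1$ and $m$ a large constant multiple of $\log^2n$. The classes are balanced. After $n$ steps the test error is $\widetilde O(1/n)$. After $n^{O(1)}$ steps of the same run it is at least $\frac12-\frac1{2n}$, and it never recovers. At the width $m\asymp\log^8n$ of Lei et al. (2026), the collapse takes at most $\exp(O(\log^4n))$ steps. Table 1 summarizes the bounds.

| Result | Range of $\eta t$ | Width at least of order | Test error |
|---|---|---|---|
| Shamir (2021), linear predictors | $[n,\infty)$ | not applicable | $\widetilde O(1/n)$ |
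| Lei et al. (2026), averaged over iterates | horizon $\asymp n$ | $\log^8n$ | $\widetilde O(1/n)$ |
| Theorem 6(a) | $[n,e^{c\sqrt m}]$ | $\log^2n$ | $\widetilde O(1/n)$ |
| Theorem 7 | $[e^{C\sqrt m},\infty)$ | $\log^2n+\log d$ | $\Omega(\min\{1,d/n\})$ |
| Theorem 6(b) | $[n,\infty)$ | $\log^2n+d_*^2\log^2m$ | $\widetilde O(d/n)$ |

Table 1: Worst-case bounds for fixed $\gamma\le1/300$, $\delta$ and $\eta$.

**Remark 8 (Idea)** If $z_k$ is absent from the sample, the weights on coordinate $k$ keep their Gaussian initial values. They act as random biases, and the kernel classifier uses them to distinguish $z_k$ from $\alpha z_0$. However, they can shift the output by only about $\sqrt m$.

The loss demands ever larger margins. Gradient descent obtains them by memorizing the coordinates of the negative training points. Once the margin at $z_0$ exceeds $\sqrt m/\alpha$, every unseen point receives the label of $z_0$. The choice of $\kappa$ is the classical device of Ehrenfeucht et al. (1989).

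The effect is not confined to discrete inputs or to networks without biases. The next example is a version of the concentric spheres of Gilmer et al. (2018). Its constant first coordinate gives each neuron a trainable bias.

**Example 2 (Concentric spheres)** Let $y$ be uniform on $\{\pm1\}$, and let $\xi$ be independent and uniform on the unit sphere of $\mathbb R^K$. Set $x=(1,r_0\xi)/\sqrt2$ if $y=1$, and $x=(1,\xi)/\sqrt2$ if $y=-1$. For $r_0\le1/10$, Eq. (4.3) gives Assumption 2 with $\gamma=1/23$.

**Theorem 9 (Overfitting on spheres)** *Consider Example 2 with $0<r_0\le c$, $C\log(1/\delta)\le n\le K$ and $m\ge Cn^2\log^2n$. With probability at least $1-\delta$, we have $\mathrm{Err}(W_t)=\widetilde O(1/n)$ whenever $n\le\eta t\le e^{c\sqrt m}$, while every iterate with $\eta t\ge e^{3\sqrt m}$ has zero training error and*
$$\mathrm{Err}(W_t)\ge\frac12-C\Big(\frac nd+\frac m{\log^2(\eta t)}\Big).$$

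**Remark 10 (Comparison)** Telgarsky (2022) studies gradient flow on both layers. That paper states that an NTK margin $\gamma$ yields, at all late times, a normalized margin of order $\gamma^2$ and a test error $\widetilde O(1/(n\gamma^4))$. It leaves open whether the rate $1/(n\gamma^2)$ persists.

As we read the arXiv version, Example 1 shows that the stated margin bound needs a factor depending on the dimension. The margin assumption of that paper holds with a universal constant, through the map $(a,w)\mapsto(0,\operatorname{sign}(a)\bar v(w))$ restricted to $\|(a,w)\|<2$. On the other hand, for arbitrary weights in both layers,
$$\alpha\Phi(W;z_0)-\Phi(W;z_k)\le\sum_j|a_j|\,|w_j^\top e_k|.$$
Averaging over $N$ distinct negative training points shows that the smallest training margin is at most $(\|a\|^2+\|W\|^2)/(2\sqrt N)$. Here $N$ is of order $d$ when $n\asymp d$.

**Remark 11 (Deep networks)** For gradient flow, the qualitative conclusion extends to any depth. Consider a bias-free ReLU network with $L$ layers, all trained, with parameter vector $\Theta$. Lyu and Li (2020) proved that if gradient flow reaches $nF_S<\log2$, then $\|\Theta\|\to\infty$ and all training margins are eventually at least $c'\|\Theta\|^L$ for some $c'>0$.

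Suppose this happens in Example 1 and $z_0$ is in the sample. For an unseen $z_k$, the $k$-th column of the first layer never changes, so $|\Phi(z_k)-\alpha\Phi(z_0)|=O(\|\Theta\|^{L-1})$. Hence every unseen $z_k$ is eventually misclassified.

## 5 Proofs

We use the following facts for $\|x\|\le1$. The map $W\mapsto\Phi(W;x)$ is $1$-Lipschitz, $\|\nabla\Phi(W;x)\|\le1$, and $\langle\nabla\Phi(W;x),W\rangle=\Phi(W;x)$. In particular, $\mu$ is $1$-Lipschitz and $\mu(W)\le\|W\|$. If $J$ is the set of neurons whose activation on $x$ differs between $W$ and $W'$, then
$$\big|\Phi(W';x)-\Phi(W;x)-\langle\nabla\Phi(W;x),W'-W\rangle\big|\le\frac1{\sqrt m}\sum_{j\in J}|w_j'^\top x|,\tag{5.1}$$
and $|w_j'^\top x|\le\|w_j'-w_j\|$ for each $j\in J$.

### 5.1 Proofs on Optimization

**Proof of Theorem 2** Put $p=\gamma^2/64$, $R=p/2$, $U=(a_j\bar v(w_{1,j}))_{j\le m}$ and $S_i=\{j:|w_{1,j}^\top x_i|\le R\|x_i\|\}$. Note that $\|U\|\le1$. By Hoeffding's inequality and Eq. (4.1), with probability at least $1-\delta$,
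$$y_i\langle\nabla\Phi(W_1;x_i),U\rangle\ge3\gamma/4\quad\text{and}\quad|S_i|\le pm\qquad\text{for all }i .$$

Let $G_k=\frac1n\sum_ig(M_i(W_k))$ and $Q_k=\eta\sum_{s<k}G_s$, so that $\|w_{k,j}-w_{1,j}\|\le Q_k/\sqrt m$. Call step $k$ *lazy* if $Q_k\le R\sqrt m$. At a lazy step, only neurons in $S_i$ can have changed their activation on $x_i$. Hence $y_i\langle\nabla\Phi(W_k;x_i),U\rangle\ge3\gamma/4-p\ge\gamma/2$. If steps $1,\dots,k$ are lazy, it follows that
$$\|\nabla F_S(W_k)\|\ge\gamma G_k/2\qquad\text{and}\qquad\|W_{k+1}-W_1\|\ge\gamma Q_{k+1}/2.\tag{5.2}$$

Fix $t$ as in the theorem and let $\lambda=\log(\eta t)\in[1,\Lambda]$. Suppose steps $1,\dots,k$ are lazy, where $k\le t$. For $s\le k$, Eq. (5.1) gives
$$y_i\langle\nabla\Phi(W_s;x_i),W_s-W_1\rangle\le M_i(W_s)+pQ_s .$$
By convexity, $g(a)a\le\ell(\lambda)-\ell(a)+g(a)\lambda$. Since $\|\nabla F_S(W_s)\|\le G_s\le1$, expanding the square yields
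$$\|W_{s+1}-W_1\|^2\le\|W_s-W_1\|^2+2\eta\big(\ell(\lambda)-F_S(W_s)\big)+\eta G_s(2\lambda+2pQ_s+\eta).$$
We sum over $s\le k$ and use $\eta k\,\ell(\lambda)\le1$ to get
$$\|W_{k+1}-W_1\|^2+2\eta\sum_{s\le k}F_S(W_s)\le2+6\lambda Q_{k+1}+2pQ_{k+1}^2.\tag{5.3}$$
With Eq. (5.2), this gives $\frac7{32}\gamma^2Q_{k+1}^2\le2+6\lambda Q_{k+1}$. Therefore $Q_{k+1}\le30\lambda/\gamma^2\le R\sqrt m$. By induction, all steps up to $t+1$ are lazy, and the right-hand side of Eq. (5.3) is $O(\lambda^2/\gamma^2)$ for every $k\le t$. This proves the bound on the distance.

It remains to show that $F_S(W_k)$ is nonincreasing for $k\le t$. We use the $\frac14$-smoothness of $\ell$, and Eq. (5.1) with $\|w_{k+1,j}-w_{k,j}\|\le\eta G_k/\sqrt m$:
$$F_S(W_{k+1})\le F_S(W_k)-\eta\Big(1-\frac\eta8\Big)\|\nabla F_S(W_k)\|^2+\eta pG_k^2\le F_S(W_k).$$
The last step uses Eq. (5.2) and $\eta\le16/5$. Thus $\eta tF_S(W_t)\le\eta\sum_{s\le t}F_S(W_s)\lesssim\lambda^2/\gamma^2$. ∎

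For the late phase, define the probability weights $p_i(W)=e^{\mu(W)-M_i(W)}$. Gradient descent can be written as $W_{t+1}=W_t+s_tV_t$, where
$$s_t=\frac\eta ne^{-\mu(W_t)},\qquad V_t=\sum_{i=1}^n\frac{p_i(W_t)}{1+e^{-M_i(W_t)}}\,y_i\nabla\Phi(W_t;x_i).$$
We have $\|V_t\|\le1$, and each factor $(1+e^{-M_i(W_t)})^{-1}$ lies in $[1-e^{-\mu(W_t)},1]$. By homogeneity,
$$\langle V_t,W_t\rangle\ge\mu(W_t)-1\qquad\text{whenever }\mu(W_t)\ge0.\tag{5.4}$$

**Lemma 12 (One window)** *Suppose $\mu_0=\mu(W_{t_0})\ge C$. Put $\theta=\mu_0/\|W_{t_0}\|$, $\varepsilon=\varepsilon(\mu_0)$ and $D_t=\|W_t-W_{t_0}\|$. There is $t_1>t_0$ such that $D_t\le1$ for $t_0\le t\le t_1$ and*
$$\mu(W_{t_1})-\mu_0\ge(\theta-15\varepsilon)D_{t_1}.$$

**Proof** Note that $\theta\le1$ and $1/\mu_0\le\varepsilon$. Write $h_{ij}=w_{t_0,j}^\top x_i$ and $b=\mu_0^2\sqrt m$.

*Choice of the radius.* For $r>0$, let $\nu_i(r)$ be the fraction of neurons $j$ with $|h_{ij}|\in(r/b,r]$. Consider the radii $r=b^{-l}/\mu_0$ for integers $0\le l\le\mu_0/(4\log b)$. The corresponding intervals are disjoint, so one of these radii satisfies
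$$\sum_ip_i(W_{t_0})\nu_i(r)\le\frac{4\log b}{\mu_0}\le8\varepsilon^2.\tag{5.5}$$
Fix this $r$. Then $e^{-\mu_0/4}/\mu_0\le r\le1/\mu_0$. Since $\mu_0$ is large, $D_t\le r$ implies
$$s_t\le r/\mu_0^2,\qquad e^{-\mu(W_t)}\le\varepsilon,\qquad p_i(W_t)\le e^{2r}p_i(W_{t_0})\le2p_i(W_{t_0}).\tag{5.6}$$

*The linearization error.* Suppose $r/\mu_0\le D_t\le r$. We apply Eq. (5.1) with $W=W_t$ and $W'=W_{t_0}$. A neuron whose activation on $x_i$ has changed satisfies $|h_{ij}|\le\|w_{t,j}-w_{t_0,j}\|\le r$. The neurons with $|h_{ij}|\le r/b$ contribute at most $r/\mu_0^2\le\varepsilon D_t$ in total. By the Cauchy–Schwarz inequality, the others contribute at most $\sqrt{\nu_i(r)}\,D_t$. Hence
$$y_i\langle\nabla\Phi(W_t;x_i),W_t-W_{t_0}\rangle\le M_i(W_t)-M_i(W_{t_0})+\big(\sqrt{\nu_i(r)}+\varepsilon\big)D_t .$$
The soft margin is a concave function of $(M_i)_i$ with gradient $(p_i)_i$, so
$$\sum_ip_i(W_t)\big(M_i(W_t)-M_i(W_{t_0})\big)\le\mu(W_t)-\mu_0 .$$
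We average the previous bound with the weights $p_i(W_t)$. By Eqs. (5.5), (5.6) and Jensen's inequality, its error terms add up to at most $8\varepsilon D_t$. The factors $(1+e^{-M_i})^{-1}$ in $V_t$ add at most $\varepsilon D_t$. Therefore
$$\langle V_t,W_t-W_{t_0}\rangle\le\mu(W_t)-\mu_0+9\varepsilon D_t .$$
Using $\sqrt{D^2+z}\le D+z/(2D)$ and $s_t/D_t\le\varepsilon$, we conclude that
$$D_{t+1}\le D_t+s_t\Big(\frac{\mu(W_t)-\mu_0}{D_t}+10\varepsilon\Big)\qquad\text{if }r/\mu_0\le D_t\le r.\tag{5.7}$$

*The speed of escape.* While $D_t\le r$, Eq. (5.4) gives $\langle V_t,W_{t_0}\rangle\ge\mu(W_t)-1-D_t\ge\mu_0-2$. Moreover, $s_t\ge\eta e^{-\mu_0-1}/n$. So there is a first step $t'>t_0$ with $D_{t'}>r$. Projecting onto the direction of $W_{t_0}$ gives
$$D_{t'}\ge\theta(1-2/\mu_0)\,\bar s,\qquad\text{where }\bar s=\sum_{t_0\le t<t'}s_t.\tag{5.8}$$

Let $t''$ be the last step in $[t_0,t')$ with $D_{t''}<r/\mu_0$. By Eq. (5.6), $D_{t''+1}\le2r/\mu_0\le2D_{t'}/\mu_0$. Suppose that no $t_1\in(t'',t')$ satisfies the claimed inequality. Summing Eq. (5.7) over this interval gives
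$$(1-2/\mu_0)D_{t'}\le\max\{\theta-5\varepsilon,0\}\,\bar s .$$
With Eq. (5.8), we get $\theta(1-2/\mu_0)^2\le\max\{\theta-5\varepsilon,0\}$. The left-hand side is positive and at least $\theta-4\varepsilon$, which is a contradiction. ∎

**Proof of Theorem 3** We apply Lemma 12 repeatedly to obtain steps $t_0<t_1<\cdots$. Write $\mu_k=\mu(W_{t_k})$, $N_k=\|W_{t_k}\|$, $\theta_k=\mu_k/N_k$, $\varepsilon_k=\varepsilon(\mu_k)$ and $\Delta_k=\|W_{t_{k+1}}-W_{t_k}\|$. We show by induction that $\mu_k$ is nondecreasing and $\theta_k\ge3\theta_0/4$.

Assume this up to index $k$. The function $\log(mz)/\sqrt z$ decreases for $z\ge\mu_0$, so $\varepsilon_k\le\varepsilon_0(\mu_0/\mu_k)^{1/4}$. In particular, $15\varepsilon_k\le\theta_k/2$. Lemma 12 then gives $\theta_k\Delta_k/2\le\mu_{k+1}-\mu_k\le1$ and
$$\theta_{k+1}\ge\frac{\mu_k+(\theta_k-15\varepsilon_k)\Delta_k}{N_k+\Delta_k}\ge\theta_k-\frac{15\varepsilon_k\theta_k\Delta_k}{\mu_k}\ge\theta_k-\frac{30\varepsilon_k}{\mu_k}(\mu_{k+1}-\mu_k).$$
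Summing these inequalities, we obtain
$$\theta_0-\theta_{k+1}\le60\,\varepsilon_0\,\mu_0^{1/4}\int_{\mu_0}^\infty z^{-5/4}\,dz=240\,\varepsilon_0\le\theta_0/4 .$$
This completes the induction.

Every $t\ge t_0$ lies in some $[t_k,t_{k+1})$, and then $\|W_t-W_{t_k}\|\le1$. Since $N_k\ge\mu_k\ge C$, the first two claims follow. It also follows that $\mu(W_u)\le\mu(W_t)+2$ for $t_0\le u\le t$. For such $u$, Eq. (5.4) gives
$$\|W_{u+1}\|-\|W_u\|\ge s_u\frac{\mu(W_u)-1}{\|W_u\|}\ge\frac{\theta_0\eta}{4n}e^{-\mu(W_t)-2}.$$
Summing over $t_0\le u<t$ and using $\|W_t\|\le2\mu(W_t)/\theta_0$ proves the third claim. ∎

**Proof of Theorem 5** Let $P$ project each neuron onto the span of $x_1,\dots,x_n$. The sequence $PW_t$ obeys the same recursion as $W_t$ and has the same training margins. Also, $W_t-W_1=PW_t-PW_1$. With probability at least $1-\delta$, the conclusion of Theorem 2 holds together with the chi-square bounds
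$$\|PW_1\|\le2\sqrt{md_*},\qquad\|W_1\|\le2\sqrt{md}.$$
By Eqs. (4.1) and (4.2), we may assume $\Lambda\ge C'(\log n+\gamma^{-8}d_*\log m)$ for any prescribed universal constant $C'$.

Let $t_0$ be the last step with $\eta t_0\le e^\Lambda$. Theorem 2 gives $nF_S(W_{t_0})\le\frac12e^{-0.9\Lambda}$, so all training margins are positive. Since $e^{-a}\le2\ell(a)$ for $a\ge0$, we get $\mu_0\ge0.9\Lambda$. Theorem 2 also gives $\|PW_{t_0}\|\lesssim\sqrt{md_*}$. Hence
$$\theta_0=\frac{\mu_0}{\|PW_{t_0}\|}\gtrsim\frac{\gamma^4}{\sqrt{d_*}},\qquad\varepsilon(\mu_0)\lesssim\sqrt{\frac{\log m}\Lambda}.$$
For large $C'$, Theorem 3 therefore applies to the sequence $PW_t$, and $\theta_0^{-2}\le\Lambda$.

If $t_0\le t\le2t_0$, then $\mu(W_t)\ge0.9\Lambda-1\ge\frac13\log(\eta t)$. If $t>2t_0$, then $e^{2\mu(W_t)}\ge\eta t/(120n\Lambda)\ge(\eta t)^{2/3}$. This proves the first claim.

Finally, $\|PW_t\|\le2\mu(W_t)/\theta_0$ and $\sqrt m\lesssim\gamma^{-4}\mu(W_t)$. The other two claims follow from $\|W_t-W_1\|\le\|PW_t\|+\|PW_1\|$ and $\|W_t\|\le\|PW_t\|+\|W_1\|$. ∎

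### 5.2 Proofs on Generalization

For a function class $\mathcal F$, let $\mathfrak R_n(\mathcal F)$ be the supremum, over $n$ points in the unit ball, of $\mathbb E_\epsilon\sup_{f\in\mathcal F}|\frac1n\sum_i\epsilon_if(x_i)|$, where the $\epsilon_i$ are independent random signs.

**Lemma 13 (Srebro et al. 2010, consequence of Theorem 1)** *Let $\phi:\mathbb R\to[0,1]$ have an $H$-Lipschitz derivative. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathbb E\,\phi(yf(x))\lesssim\frac1n\sum_i\phi(y_if(x_i))+H\,\mathfrak R_n^2(\mathcal F)\log^3n+\frac{\log(1/\delta)}n .$$

The complexity estimate in the next lemma uses the decomposition by neuron and scale found in Lei and Xie (2026).

**Lemma 14** *Fix $B,\zeta>0$ and a parameter $W^\circ$ that is independent of $S$ and has $\Phi(W^\circ;\cdot)=0$. Under Assumption 1, with probability at least $1-\delta$, every $W$ with $\|W-W^\circ\|\le B$ satisfies*
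$$\mathrm{Err}(W)\lesssim\frac{|\{i:M_i(W)<\zeta\}|}n+\frac{B^2\log^3n\,\log m}{\zeta^2n}+\frac{\log(1/\delta)}n .$$

**Proof** Round $\|w_j-w_j^\circ\|$ up to a positive multiple $r_j$ of $B/\sqrt m$. There are at most $m$ possible values, and $\sum_j|a_j|r_j\le2B$. We can write $\Phi(W;\cdot)=\sum_ja_jr_jf_j$ with $f_j\in\mathcal H_{j,r_j}$, where
$$\mathcal H_{j,r}=\Big\{x\mapsto\frac{\sigma((w_j^\circ+ru)^\top x)-\sigma(w_j^{\circ\top}x)}r:\ \|u\|\le1\Big\}.$$
By the contraction inequality, $\mathfrak R_n(\mathcal H_{j,r})\le2/\sqrt n$. These functions are bounded by $1$, so the Rademacher supremum over each class is sub-Gaussian with variance proxy $1/n$, by bounded differences. The union of the at most $m^2$ classes thus has complexity $O(\sqrt{(\log m)/n})$. Hence the networks under consideration have complexity $O(B\sqrt{(\log m)/n})$.

Now apply Lemma 13 to the function $\phi$ that equals $1$ on $(-\infty,0]$, equals $\frac12(1+\cos(\pi a/\zeta))$ on $[0,\zeta]$, and vanishes on $[\zeta,\infty)$. ∎

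**Proof of Theorem 6** (a) For each integer $k\in[\log n,m]$, apply Lemma 14 with
$$W^\circ=W_1,\qquad B=Ck/\gamma,\qquad\zeta=1+(k-\log n)/2,$$
and take a union bound. In each case $B/\zeta\lesssim(\log n)/\gamma$. Given $t$, choose $k=\lceil\log(\eta t)\rceil$. By Theorem 2, we have $\|W_t-W_1\|\le B$, and the fraction of training margins below $\zeta$ is at most
$$\frac{F_S(W_t)}{\ell(\zeta)}\lesssim\frac{k^2e^{-(k-\log n)/2}}{n\gamma^2}\lesssim\frac{\log^2n}{n\gamma^2}.$$

(b) By (a), we may assume $\eta t\ge e^\Lambda$. By Theorem 5, the parameter $W_t/\mu(W_t)$ has norm at most $B=C\gamma^{-4}\sqrt d$ and training margins at least $1$. It has the same test error as $W_t$. A single application of Lemma 14 with $W^\circ=0$ and $\zeta=1$ covers all such $t$. ∎

### 5.3 Proofs on Overfitting

**Proof of Theorem 7** Write $u_{t,j}=w_{t,j}^\top e_0$ and $v_{t,jk}=w_{t,j}^\top e_k$. Let $n_k$ be the number of copies of $z_k$ in the sample, and let $I=\{k\ge1:n_k>0\}$. For $k\ge1$, define
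$$J_k=\{j:\ a_j<0,\ u_{1,j}>0,\ v_{1,jk}\ge0.1\}.$$
The $m/2$ neurons with $a_j<0$ belong to $J_k$ independently, each with probability greater than $0.23$. By Chernoff bounds and a union bound, with probability at least $1-\delta$,
$$n_0\ge\frac n3,\qquad|I|\le\frac K2,\qquad|J_k|\ge\frac m{10}\ \ (k\ge1),\qquad\sum_j|w_{1,j}^\top e_k|\le m\ \ (k\ge0).\tag{5.9}$$
The rest of the argument is deterministic.

Let $M_{t,0}=\Phi(W_t;z_0)$ and $M_{t,k}=-\Phi(W_t;z_k)$ for $k\ge1$. Put $q_{t,k}=\frac{n_k}ng(M_{t,k})$ for $k\ge0$, and let $\chi_{t,jk}$ be the indicator of $\alpha u_{t,j}+\beta v_{t,jk}\ge0$. The updates are
$$u_{t+1,j}=u_{t,j}+\eta a_j\Big(q_{t,0}\mathbb I_{[u_{t,j}\ge0]}-\alpha\sum_{k\in I}q_{t,k}\chi_{t,jk}\Big),\qquad v_{t+1,jk}=v_{t,jk}-\eta a_j\beta q_{t,k}\chi_{t,jk}.\tag{5.10}$$

*Step 1: every training point always has an active neuron.* Let $j\in J_k$. Then $v_{t,jk}$ is nondecreasing in $t$. The coordinate $u_{t,j}$ can decrease only when it is nonnegative, and by at most $\eta/\sqrt m$. Hence, for all $t$,
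$$u_{t,j}\ge-\eta/\sqrt m,\qquad v_{t,jk}\ge0.1,\qquad\chi_{t,jk}=1.\tag{5.11}$$

For $z_0$, let $A_t=m^{-1/2}\sum_{j:a_j>0}\sigma(u_{t,j})$. Then $A_t\ge M_{t,0}$. Also $A_1>0$, because the neurons paired with $J_1$ have $u_{1,j}>0$. If $A_t\le1$, then $q_{t,0}\ge g(1)/3\ge\alpha$, and Eq. (5.10) gives $A_{t+1}\ge A_t$. If $A_t>1$, then $A_{t+1}\ge A_t-\alpha\eta>0$. Thus $A_t>0$ for all $t$.

*Step 2: comparing the outputs at $z_k$ and $z_0$.* For $k\ge1$, let $Q_{t,k}=\eta\sum_{s<t}q_{s,k}$ and $\Gamma_{t,k}=M_{t,k}+\alpha M_{t,0}$. There are numbers $\omega_j\in[0,1]$, depending on $t$ and $k$, such that
$$\Gamma_{t,k}=\sum_ja_j\big(\sigma(\alpha u_{t,j})-\sigma(\alpha u_{t,j}+\beta v_{t,jk})\big)=-\beta\sum_ja_j\omega_jv_{t,jk}.$$
By Eq. (5.10), $v_{t,jk}=v_{1,jk}-a_j\beta Q'_j$ for some $Q'_j\in[0,Q_{t,k}]$. For $j\in J_k$, Eq. (5.11) gives $Q'_j=Q_{t,k}$ and $\omega_j\ge0.9$. Using Eq. (5.9), we obtain
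$$\tfrac1{12}Q_{t,k}-\sqrt m\le\Gamma_{t,k}\le Q_{t,k}+\sqrt m .$$
Since $Q_{t,k}$ is nondecreasing in $t$, and vanishes for $k\notin I$, it follows that
$$\Gamma_{t,k}\ge\tfrac1{12}\Gamma_{s,k}-2\sqrt m\qquad(s\le t),\tag{5.12}$$
$$M_{t,k}\le\sqrt m-\alpha M_{t,0}\qquad(k\ge1,\ k\notin I).\tag{5.13}$$

*Step 3: some iterate has large margins.* From now on fix $t$ with $\lambda:=\log(\eta t)\ge C\sqrt m$. As in Brutzkus et al. (2018), we compare with a network built from a linear separator of the sample. The vector $w^*=e_0-2\sum_{k\in I}e_k$ satisfies $y_iw^{*\top}x_i\ge1$ for all $i$. Let $W^*=(\lambda ma_jw^*)_{j\le m}$.

Each active neuron contributes at least $\lambda$ to $y_i\langle\nabla\Phi(W_s;x_i),W^*\rangle$, and each inactive neuron contributes $0$. By Step 1, this quantity is at least $\lambda$ for all $i$ and $s$. Homogeneity and convexity give $\langle\nabla F_S(W_s),W_s-W^*\rangle\ge F_S(W_s)-\ell(\lambda)$. Since $g^2\le\ell/2$, we also have $\|\nabla F_S\|^2\le F_S/2$. Therefore
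$$\|W_{s+1}-W^*\|^2\le\|W_s-W^*\|^2-\tfrac25\eta F_S(W_s)+2\eta\ell(\lambda).\tag{5.14}$$

The coordinates outside $\{0\}\cup I$ cancel from this inequality. On the remaining ones, $\|W_1-W^*\|^2\lesssim nm^2\lambda^2$ by Eq. (5.9). Summing over $s\le t$ shows that some $s_0\le t$ satisfies
$$nF_S(W_{s_0})\lesssim n^2m^2\lambda^2e^{-\lambda}.$$
Since $\lambda\ge C\sqrt m$ and $\sqrt m\ge\log n$, this implies $nF_S(W_{s_0})\le\ell(0.9\lambda)$. So all training margins at step $s_0$ are at least $0.9\lambda$. By Eq. (5.12),
$$\Gamma_{s,k}\ge\lambda/14\qquad\text{for all }s\ge s_0\text{ and }k\in I.\tag{5.15}$$

*Step 4: the margin at $z_0$ stays large.* Suppose $s\ge s_0$ and $M_{s,0}\le\lambda/20$. Then Eq. (5.15) gives $M_{s,k}\ge M_{s,0}$ for all $k\in I$. Hence
$$\alpha\sum_{k\in I}q_{s,k}\le\alpha g(M_{s,0})\le q_{s,0}.$$
By Eq. (5.10), we have $\sigma(u_{s+1,j})\ge\sigma(u_{s,j})$ if $a_j>0$, and $\sigma(u_{s+1,j})\le\max\{\sigma(u_{s,j}),\alpha\eta/\sqrt m\}$ if $a_j<0$. So over any run of consecutive such steps, $M_{s,0}$ drops by at most $\alpha\eta$ in total.

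A single step changes $M_{s,0}$ by at most $\eta$, and $M_{s_0,0}>\lambda/20$. Considering the last step in $[s_0,t]$ with $M_{s,0}>\lambda/20$, we get
$$M_{t,0}\ge\lambda/20-2\eta\ge\lambda/21 .$$

*Step 5: conclusion.* Eq. (5.10) implies $M_{s+1,0}\le M_{s,0}+\eta g(M_{s,0})$, and hence $e^{M_{s+1,0}}\le e^{M_{s,0}}+8\eta$. Thus $M_{t,0}\le\log(1+8\eta t)\le1.1\lambda$. For $k\in I$, Eq. (5.15) now gives
$$M_{t,k}\ge\lambda/14-1.1\alpha\lambda\ge\lambda/21 .$$
This proves the claim on the training margins.

For an unseen point $z_k$, Eq. (5.13) and Step 4 give $M_{t,k}\le\sqrt m-\lambda/1050\le-\lambda/2100$. These points have total probability $\kappa(1-|I|/K)$, and $|I|\le\min\{K/2,n\}$. This proves the bound on the test error. The bound on $F(W_t)$ follows from $\ell(a)\ge-a$. ∎

**Proof of Theorem 9** The assumptions imply Eqs. (4.1) and (4.2) with $\gamma=1/23$. The first claim is then Theorem 6(a).

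Let $Z_t\in\mathbb R^{m\times K}$ hold the weights of $W_t$ on coordinates $1,\dots,K$. Let $\Xi$ be the matrix with rows $\xi_1,\dots,\xi_n$. With probability at least $1-\delta/2$, the following hold together:

- the conclusion of Theorem 5;
- at least $n/3$ labels are positive;
- $\|W_1\|\le2\sqrt{md}$, and $\|Z_1\xi_i\|\le2\sqrt m$ for all $i$;
- $\|\Xi\|_{\rm op}\lesssim1$.

The last item follows from the bound $\|\sqrt K\,\Xi\|_{\rm op}\lesssim\sqrt n+\sqrt K+\sqrt{\log(1/\delta)}$ for independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1).

Let $\eta t\ge e^{3\sqrt m}$ and write $\mu=\mu(W_t)$. By Theorem 5, $\mu\ge\frac13\log(\eta t)\ge\sqrt m$ and $\|Z_t-Z_1\|_F\lesssim\sqrt n\,\mu$. In particular, the training error is zero.

Let $o=e_0/\sqrt2$ be the common center of the spheres. For $x=(1,r\xi)/\sqrt2$, the Cauchy–Schwarz inequality gives
$$|\Phi(W_t;x)-\Phi(W_t;o)|\le r\|Z_t\xi\|.\tag{5.16}$$
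Furthermore,
$$\sum_i\|(Z_t-Z_1)\xi_i\|^2\le\|\Xi\|_{\rm op}^2\|Z_t-Z_1\|_F^2\lesssim n\mu^2 .$$
So some positive example has $\|Z_t\xi_i\|\lesssim\mu$. Its output is at least $\mu$. For $r_0\le c$, Eq. (5.16) therefore gives $\Phi(W_t;o)\ge\mu/2$.

By Eq. (5.16) again, a fresh point on the outer sphere is misclassified unless $\|Z_t\xi\|\ge\mu/2$. Markov's inequality bounds the probability of this exception by
$$\frac{4\|Z_t\|_F^2}{K\mu^2}\lesssim\frac{md+n\mu^2}{d\mu^2}\lesssim\frac m{\log^2(\eta t)}+\frac nd .$$
The outer sphere has probability $1/2$, which completes the proof. ∎

## 6 Conclusions

For a fixed NTK margin, the $\widetilde O(1/n)$ classification guarantee for shallow ReLU networks extends from $\eta t\asymp n$ to $\eta t=e^{c\sqrt m}$, and it can fail for all $\eta t\ge e^{C\sqrt m}$. From then on, the worst-case error is at least of order $\min\{1,d/n\}$, and this is tight up to logarithms under Eqs. (4.1) and (4.2). A dimension-free guarantee over $T$ steps of constant size therefore requires a width of order $\log^2T$.

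Three questions remain open. First, our upper and lower bounds do not match in their dependence on $\gamma$. Second, the upper bound for all times needs Eq. (4.2), and we do not know whether it holds at polylogarithmic width. Third, Example 1 has unit-norm inputs without a bias, while Example 2 has a bias without unit-norm inputs. We do not know whether combining a bias with input normalization prevents the collapse.
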